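\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\LL}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\ddd}{\dd^\mu_\bb}
\newcommand{\E}{\mathbb{E}}

\title[Strategy-Proof Majoritarian Rank Aggregation]{On Strategy-Proof Majoritarian Rank Aggregation\\ Candidate Weights, QuickSort, and Impossibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when rankings can be aggregated truthfully if each voter wants the outcome to be close to her own ranking in a weighted top-difference distance. Electorates are odd, and a rule is \emph{majoritarian} if it selects any ranking submitted by more than half of the voters. Suppose that only two-element menus count, that the candidates have weights $\mu_1\geq\dots\geq\mu_n>0$, and that there are at least five voters. We prove that a strategy-proof majoritarian rule exists if and only if $\mu_k\geq(n-k-3)\mu_{k+1}+\sum_{j>k}\mu_j$ for all $k\leq n-3$. For distinct weights the rule is unique. It is QuickSort with majority comparisons and the heaviest candidate as pivot, which is anonymous, Paretian, and Condorcet consistent. We also treat general non-negative menu weights with a positive weight on pairs, for rules that satisfy the Condorcet principle. There our necessary and sufficient conditions do not coincide, but both require factorially decreasing candidate weights, and they locate at $2+o(1)$ the largest admissible ratio between the costs of a top and a bottom swap. Finally, for two-element menus, even randomized rules need exponentially decreasing candidate weights if they are to be strategy-proof and follow transitive majorities in all odd electorates.
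\end{abstract}
\maketitle

\section{Introduction}

A committee that ranks applicants, projects, or policies has to turn several rankings into one. Its members usually care about the result, and each would like it to resemble her own opinion. A distance on rankings therefore plays two roles. It tells the designer how well an outcome represents the electorate, and it tells each voter which of two outcomes she prefers. The second role raises the question of \emph{strategy-proofness}: can the aggregation be arranged so that nobody gains by misreporting?

For the Kendall distance the known answers are mostly negative. Lederer \cite{Lederer} recently showed that, with four or more candidates and sufficiently many voters, no strategy-proof rule returns the majority relation whenever it is transitive.

The Kendall distance treats all candidates and all positions alike. Aveni, Crippa, and Principi \cite{ACP} removed both symmetries. Their weighted top-difference distances compare the choices that two rankings make from every menu, with a weight $\beta_k$ on menus of size $k$ and a weight $\mu_x$ on candidate $x$. They left strategy-proofness as a direction for future research.

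In this work, we show that candidate weights can overturn the impossibility. Our requirement of democracy is weak: a ranking submitted by more than half of the voters must be selected. When only two-element menus count and the number of voters is odd and at least five, we determine exactly which candidate weights make this compatible with strategy-proofness. The answer is a list of $n-3$ linear inequalities (Theorem~\ref{thm:exact}). With four candidates, the heaviest must weigh at least as much as the other three together.

When the weights are also distinct, the inequalities single out one rule. Take the heaviest candidate, place each of the others above or below it by majority vote, and repeat on both sides. This is QuickSort, and no other strategy-proof majoritarian rule exists. The same conclusion holds for other ways of weighting pairs (Theorem~\ref{thm:ordered}). More generally, whenever all pairs have different weights, the existence question for all odd electorates is decided by one explicit rule (Theorem~\ref{thm:priority}).

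We then let larger menus count. QuickSort remains strategy-proof, for suitable candidate weights, as long as a swap at the top costs less than twice a swap at the bottom. Among rules that satisfy the Condorcet principle, the factor two is asymptotically optimal, and the candidate weights must decrease at a factorial rate (Theorem~\ref{thm:menus}). We do not obtain the exact region in this case. The bounds do settle all neutral distances. We also show that the median rules of \cite{ACP} are manipulable for every metric we consider, apart from the Kendall distance on three candidates.

The weights that permit truthful aggregation are very unequal, and it is natural to hope that lotteries would help. Our last result limits this hope. With two-element menus, a randomized rule that is strategy-proof and follows transitive majorities in all odd electorates still needs exponentially decreasing weights (Theorem~\ref{thm:lottery}). In particular, there is none for the Kendall distance with many candidates.

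\subsubsection*{Organization of the paper} Related work is discussed in \S\ref{sec:lit} and notation is fixed in \S\ref{sec:prelim}. In \S\ref{sec:binary} we study distances that count only pairs. Larger menus and median rules are the subject of \S\ref{sec:menus}, and randomized rules that of \S\ref{sec:random}. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

\subsubsection*{Rankings and metrics} The family introduced in \cite{ACP} contains the Kendall distance, the top-difference distance of Nishimura and Ok \cite{NO}, and the setwise distances of Gilbert, Portoleau, and Spanjaard \cite{GPS}. Kumar and Vassilvitskii \cite{KV} weight a pair by the product of the weights of its members. The recent study of candidate-weighted aggregation in \cite{CDN} concerns computation rather than incentives.

\subsubsection*{Strategy-proofness} Bossert and Storcken \cite{BSt} began the study of voters with Kendall preferences over rankings. With three candidates, a suitable selection from the Kemeny rule is strategy-proof \cite{Ath}. Positive results for any number of candidates hold under the weaker, betweenness-based notion of Bossert and Sprumont \cite{BSp}.

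The closest work is \cite{Lederer}, which concerns deterministic rules and the unweighted Kendall distance. Its Theorem 1 excludes strategy-proof majority-consistent rules for $n\geq4$ candidates and $m\geq9$ voters, $m\notin\{10,12,14,16\}$. For odd $m$, the equal-weights case of our Theorem~\ref{thm:exact} reaches this conclusion from a weaker axiom and for all $m\geq5$. Theorem 2 of \cite{Lederer}, proved by computer, excludes anonymous unanimous rules for certain even electorates. Our results neither use nor imply it.

The problem can also be read as locating a facility on a graph, where long cycles are the known obstruction \cite{SV,DFMN}. We borrow from that literature the standard device of moving a bloc of identical voters one at a time.

\subsubsection*{Sequential rules and sorting} QuickSort \cite{Hoare} was applied to majority tournaments, with random pivots, by Ailon, Charikar, and Newman \cite{ACN}. Deciding issues by majority in a fixed order of priority is due to List \cite{List}, and resembles Tideman's ranked pairs \cite{Tideman}. It is known that sequential voting can be truthful when voters put the earlier issues first \cite{DL,XC}, so the possibility for extremely unequal weights is in the spirit of earlier work. Our contribution is to determine how unequal the weights must be, and to show that no other rule can do better.

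\section{Mathematical preliminaries}\label{sec:prelim}

There are $n\geq3$ candidates, labeled by $[n]$, and $\LL_n$ is the set of their rankings. We write $x>_\sigma y$ if $\sigma$ puts $x$ above $y$, and $x^{\uparrow,\sigma}$ for the set of candidates above $x$. The set of unordered pairs on which $\sigma$ and $\pi$ disagree is $I(\sigma,\pi)$.

Let $\bb=(\beta_k)_{k=2}^n$ be non-negative with $\beta_2>0$, and let $\mu_1\geq\dots\geq\mu_n>0$. These assumptions hold throughout. The \emph{top-difference distance} is
\[
\ddd(\sigma,\pi):=\sum_{S\subseteq[n],\,|S|\geq2}\beta_{|S|}\,\mu\big(M(S,\sigma)\mathbin{\triangle}M(S,\pi)\big),
\]
where $M(S,\sigma)$ is the singleton containing the best element of $S$ according to $\sigma$. Put $F(t):=\sum_k\beta_k\binom{n-1-t}{k-1}$. Equation (2) of \cite{ACP} states that
\begin{equation}\label{eq:delta}
\ddd(\sigma,\pi)=\sum_{x\in[n]}\mu_x\,\delta(x^{\uparrow,\sigma},x^{\uparrow,\pi}),\qquad
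\delta(U,A):=F(|U|)+F(|A|)-2F(|U\cup A|).
\end{equation}
The position weights $\phi_a:=F(a-1)-F(a)=\sum_k\beta_k\binom{n-a-1}{k-2}$ satisfy $\phi_1\geq\dots\geq\phi_{n-1}>0$. We set
\[
\kappa:=\frac{\phi_1}{\phi_{n-1}}=\frac1{\beta_2}\sum_{k=2}^n\beta_k\binom{n-2}{k-2}.
\]
Each of the equalities $\kappa=1$ and $\phi_1=\phi_2$ holds exactly when $\beta_k=0$ for all $k\geq3$.

Given positive weights $g(x,y)=g(y,x)$ on pairs, the \emph{pair-weighted distance} is
\[
\dd_g(\sigma,\pi):=\sum_{e\in I(\sigma,\pi)}g(e).
\]
These are the metrics characterized by the betweenness axiom in \cite[Theorem 5]{ACP}. For $g(x,y)=\mu_x+\mu_y$ we write $\dd_K^\mu$. If $\kappa=1$, then $\ddd=\beta_2\dd^\mu_K$.

Except in Remark~\ref{rem:even}, the number of voters is odd, $m=2h+1\geq3$. A profile $V=(v^1,\dots,v^m)$ has a majority tournament $T(V)$. A \emph{rule} is a map $f:\LL_n^m\to\LL_n$. It is \emph{strategy-proof for} $\dd$ if $\dd(v^i,f(V))\leq\dd(v^i,f(V'))$ whenever $V'$ differs from $V$ only in the report of voter $i$. We say that $f$
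\begin{itemize}
\item is \emph{majoritarian} if $f(V)=\sigma$ whenever at least $h+1$ voters report $\sigma$;
\item is \emph{majority-consistent} if $f(V)=T(V)$ whenever $T(V)$ is transitive;
\item satisfies the \emph{Condorcet principle} \cite{YL,ACP} if any two candidates adjacent in $f(V)$ are ordered as in $T(V)$.
\end{itemize}
Each of these properties implies the ones before it. Every selection from the median of a metric is majoritarian, by the triangle inequality. We never assume anonymity.

\section{Two-element menus}\label{sec:binary}

\subsection{From majorities to the Condorcet principle}
Strategy-proofness makes the three requirements equivalent for a large class of distances.

\begin{proposition}\label{prop:condorcet}
Let $\dd$ be a pair-weighted distance, or a top-difference distance with $\kappa(1-\mu_n/\mu_1)<2$. Every majoritarian rule that is strategy-proof for $\dd$ satisfies the Condorcet principle.
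\end{proposition}

The hypothesis covers all top-difference distances with constant $\mu$, and all those with $\kappa\leq2$.

\subsection{Arbitrary pair weights}
Suppose that different pairs have different weights. The \emph{priority rule} $R_g$ goes through the pairs from heaviest to lightest. It orders each as the majority does, unless the earlier decisions already imply the opposite order. It is majority-consistent.

\begin{theorem}\label{thm:priority}
Suppose that $g$ gives different weights to different pairs. A majoritarian rule that is strategy-proof for $\dd_g$ agrees with $R_g$ at every profile in which each ranking is reported at least once. Consequently, such rules exist for all odd $m$ if and only if $R_g$ is strategy-proof for all odd $m$.
\end{theorem}

\subsection{Candidates ordered by importance}
Much more can be said when the pair weights reflect an order of importance among the candidates. For a tournament $T$ and a set $D\subseteq[n]$, define a ranking $Q_T(D)$ recursively. The \emph{pivot} is $z=\min D$, and
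\[
Q_T(D):=\big(Q_T(A),\,z,\,Q_T(B)\big),
\]
where $A$ and $B$ consist of the members of $D$ that beat $z$ and that lose to $z$. The empty set gives the empty list. We write $Q(T):=Q_T([n])$, and call $V\mapsto Q(T(V))$ the \emph{QuickSort rule}. It runs in time $O(mn^2)$.

\begin{proposition}\label{prop:quick}
QuickSort is anonymous and satisfies the Condorcet principle. It is also Paretian: it ranks $x$ above $y$ whenever all voters do.
\end{proposition}

Call $g$ \emph{ordered} if $g(x,y)>g(w,y)$ whenever $x<w$ and $y\notin\{x,w\}$.

\begin{theorem}\label{thm:ordered}
Let $g$ be ordered and let $m\geq3$ be odd. A majoritarian rule that is strategy-proof for $\dd_g$ exists if and only if
\begin{equation}\label{eq:star}
g(z,y)\geq\sum_{w>z,\ w\neq y}g(w,y)\qquad\text{for all }z<y.
\end{equation}
In that case QuickSort is the only such rule.
\end{theorem}

For the top-difference family we can also allow equal weights.

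\begin{theorem}\label{thm:exact}
Let $\mu_1\geq\dots\geq\mu_n>0$ and let $m\geq5$ be odd. The following are equivalent:
\begin{enumerate}
\item[(i)] Some majoritarian rule is strategy-proof for $\dd_K^\mu$.
\item[(ii)] QuickSort is strategy-proof for $\dd_K^\mu$.
\item[(iii)] $\mu_k\geq(n-k-3)\,\mu_{k+1}+\sum_{j>k}\mu_j$ for all $k\leq n-3$.
\end{enumerate}
If the weights are distinct, no rule other than QuickSort satisfies \textnormal{(i)}.
\end{theorem}

\begin{example}
With $\mu_n=1$, the smallest weights allowed by (iii) are $(\dots,147,33,9,3,1,1,1)$. For the product weights $g(x,y)=\nu_x\nu_y$ of \cite{KV}, with $\nu_1>\dots>\nu_n>0$, condition \eqref{eq:star} reads $\nu_k\geq\nu_{k+1}+\dots+\nu_{n-1}$. There the geometric weights $\nu_k=2^{-k}$ suffice.
\end{example}

QuickSort uses only the order of importance. It therefore remains strategy-proof if each voter has private weights, provided they satisfy \eqref{eq:star} for a common labeling.

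\begin{remark}\label{rem:even}
Conditions (i) and (iii) are also equivalent for even $m\geq14$, with ``majoritarian'' referring to more than half of the voters. For existence, add one fixed ballot and run QuickSort. For necessity, split the voters into five blocs whose sizes differ by at most one. Any three form a strict majority, so Lemma~\ref{lem:bloc} yields a five-voter rule as in (i).
\end{remark}

\section{Larger menus}\label{sec:menus}

When $\kappa>1$, the cost of a swap depends on its position and on the rest of the voter's ranking. The next result bounds the possibility region from both sides.

\begin{theorem}\label{thm:menus}
Let $\ddd$ be a top-difference distance.
\begin{enumerate}
\item[(i)] Suppose that
\begin{equation}\label{eq:suff}
\kappa<2\qquad\text{and}\qquad\mu_k\geq\frac{3(n-k)}{2-\kappa}\,\mu_{k+1}\quad\text{for all }k<n.
\end{equation}
Then, for each odd $m\geq3$, QuickSort is strategy-proof for $\ddd$, and it is the only strategy-proof majoritarian rule.
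\item[(ii)] Suppose that, for some odd $m\geq5$, a rule is strategy-proof for $\ddd$ and satisfies the Condorcet principle. Then
\[
\kappa<4,\qquad\kappa\Big(1-\frac{\mu_n}{\mu_1}\Big)\leq2,\qquad\mu_k\geq\frac{n-k-5}{4}\,\mu_{k+1}\quad\text{for all }k<n.
\]
\end{enumerate}
\end{theorem}

For $n\geq7$, part (ii) gives $\mu_1/\mu_n\geq(n-6)!/4^{n-6}$, and hence $\kappa\leq2+o(1)$ as $n\to\infty$. By part (i), every $\bb$ with $\kappa<2$ admits suitable candidate weights. The threshold has a simple meaning. Draw a menu $S$ with probability proportional to $\beta_{|S|}$. Then $\kappa<2$ says that a menu containing two given candidates is more likely than not to contain nobody else.

The distance of \cite{NO} has $\kappa=2^{n-2}$. For $n\geq4$ and odd $m\geq5$ it therefore admits no strategy-proof rule satisfying the Condorcet principle, whatever the candidate weights. The same holds for $n\geq5$ for the setwise distances of \cite{GPS} that count triples.

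In the neutral case the majoritarian axiom is enough for a complete answer.

\begin{corollary}\label{cor:neutral}
Let $\mu$ be constant and let $m\geq5$ be odd. A majoritarian rule that is strategy-proof for $\ddd$ exists if and only if $n=3$ and $\kappa=1$.
\end{corollary}

We can also answer the question of \cite{ACP} about the median correspondence $P^\mu_\bb$, which selects the minimizers of $\sum_i\ddd(\cdot,v^i)$.

\begin{corollary}\label{cor:median}
Unless $n=3$, $\kappa=1$, and $\mu$ is constant, there is an odd $m$ for which no selection from $P^\mu_\bb$ is strategy-proof for $\ddd$.
\end{corollary}

The excluded case is the Kemeny rule on three candidates, which has a strategy-proof selection \cite{Ath}.

\section{Randomized rules}\label{sec:random}

A \emph{randomized rule} assigns a lottery over rankings to each profile. It is strategy-proof if no voter can lower her expected distance by misreporting. It is majority-consistent if it returns $T(V)$ with probability one whenever $T(V)$ is transitive.

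\begin{theorem}\label{thm:lottery}
There is an absolute constant $N$ with the following property. Suppose that among some $N$ candidates all pair weights $g$ are within a factor two of each other. Then, for some odd $m$, no majority-consistent randomized rule is strategy-proof for $\dd_g$.
\end{theorem}

In particular, if such rules exist for $\dd_K^\mu$ and all odd $m$, then $\mu_{k+N}<\mu_k/2$ for all $k\leq n-N$. The proof shows that strategy-proofness forces an approximate independence of irrelevant alternatives between large blocks of candidates. This independence is incompatible with Condorcet cycles among nine blocks.

\section{Future research}

Three questions remain. First, the two parts of Theorem~\ref{thm:menus} do not give the exact region for $\kappa>1$. We also do not know whether the Condorcet principle can be weakened to the majoritarian axiom when $\kappa(1-\mu_n/\mu_1)\geq2$. Second, one may ask which candidate weights admit a strategy-proof rule that is merely anonymous and unanimous. Third, Theorem~\ref{thm:lottery} leaves open whether lotteries reduce the required decay of $\mu$ from factorial to exponential.

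\begin{thebibliography}{99}
\bibitem{ACN} N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. \emph{J. ACM}, 55(5), 2008.
\bibitem{Ath} S. Athanasoglou. Strategyproof and efficient preference aggregation with Kemeny-based criteria. \emph{Games Econ. Behav.}, 95, 2016.
\bibitem{ACP} A. Aveni, L. Crippa, and G. Principi. On the weighted top-difference distance: axioms, aggregation, and approximation. arXiv:2403.15198, 2024.
\bibitem{BSp} W. Bossert and Y. Sprumont. Strategy-proof preference aggregation: possibilities and characterizations. \emph{Games Econ. Behav.}, 85, 2014.
\bibitem{BSt} W. Bossert and T. Storcken. Strategy-proofness of social welfare functions: the use of the Kemeny distance between preference orderings. \emph{Soc. Choice Welf.}, 9, 1992.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
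\bibitem{CDN} A. Carmel, D. Das, and T.-L. Nguyen. A scalable and unified framework to weighted rank aggregation. arXiv:2605.09653, 2026.
\bibitem{DL} F. Dietrich and C. List. Strategy-proof judgment aggregation. \emph{Econ. Philos.}, 23, 2007.
\bibitem{DFMN} E. Dokow, M. Feldman, R. Meir, and I. Nehama. Mechanism design on discrete lines and cycles. In \emph{Proc. ACM EC}, 2012.
\bibitem{GPS} H. Gilbert, T. Portoleau, and O. Spanjaard. Beyond pairwise comparisons in social choice: a setwise Kemeny aggregation problem. \emph{Theoret. Comput. Sci.}, 904, 2022.
\bibitem{Hoare} C. A. R. Hoare. Quicksort. \emph{Comput. J.}, 5, 1962.
\bibitem{KV} R. Kumar and S. Vassilvitskii. Generalized distances between rankings. In \emph{Proc. WWW}, 2010.
\bibitem{Lederer} P. Lederer. The impossibility of strategyproof rank aggregation. arXiv:2602.06582, 2026. Preliminary version with M. Eberl in \emph{Proc. AAMAS}, 2026.
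\bibitem{List} C. List. A model of path-dependence in decisions over multiple propositions. \emph{Amer. Polit. Sci. Rev.}, 98, 2004.
\bibitem{NO} H. Nishimura and E. A. Ok. A class of dissimilarity semimetrics for preference relations. \emph{Math. Oper. Res.}, 2024.
\bibitem{SV} J. Schummer and R. V. Vohra. Strategy-proof location on a network. \emph{J. Econ. Theory}, 104, 2002.
\bibitem{Tideman} T. N. Tideman. Independence of clones as a criterion for voting rules. \emph{Soc. Choice Welf.}, 4, 1987.
\bibitem{XC} L. Xia and V. Conitzer. Strategy-proof voting rules over multi-issue domains with restricted preferences. In \emph{Proc. WINE}, 2010.
\bibitem{YL} H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. \emph{SIAM J. Appl. Math.}, 35, 1978.
\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
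\counterwithin{theorem}{subsection}

\subsection{Toolkit lemmas}

\begin{lemma}\label{lem:bloc}
Let $f$ be strategy-proof for a metric $\dd$. If some voters all report $v$ in $V$, and $V'$ differs from $V$ only in their reports, then $\dd(v,f(V))\leq\dd(v,f(V'))$. In particular, the outcome does not change when voters switch their reports to it.
\end{lemma}
\begin{proof}
Pass from $V$ to $V'$ one voter at a time. No step decreases the distance from $v$ to the outcome. For the last claim, take $v=f(V')$.
\end{proof}

Let $T^e$ denote the tournament $T$ with the pair $e$ reversed.

\begin{lemma}\label{lem:edge}
Suppose that $\dd(v,Q(T))\leq\dd(v,Q(T^e))$ whenever $v$ agrees with $T$ on $e$. Then QuickSort is strategy-proof for $\dd$.
\end{lemma}
\begin{proof}
A misreport can reverse only those majority comparisons with which the voter truly agrees. Reverse them one at a time.
\end{proof}

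We record some consequences of \eqref{eq:delta}. Since the decrements of $F$ are the $\phi_a$,
\begin{equation}\label{eq:lower}
\delta(U,A)\geq\phi_{n-1}|U\mathbin{\triangle}A|,\qquad\delta(U,A)\geq F(|U|)-F(|U\cup A|).
\end{equation}
In particular, $\ddd\geq\phi_{n-1}\dd_K^\mu$. For $y\notin U$,
\begin{equation}\label{eq:incr}
\delta(U\cup\{y\},A)-\delta(U,A)=
\begin{cases}-\phi_{|U|+1}&\text{if }y\in A,\\ 2\phi_{|U\cup A|+1}-\phi_{|U|+1}&\text{if }y\notin A.\end{cases}
\end{equation}
Let $\sigma$ have $p,q$ in positions $a,a+1$, let $\sigma'$ swap them, and let $p>_vq$. Applying \eqref{eq:incr} to $p$ and to $q$ gives
\begin{equation}\label{eq:swap}
\ddd(v,\sigma')-\ddd(v,\sigma)=(\mu_q-\mu_p)\phi_a+2\mu_p\phi_b,\qquad b:=|p^{\uparrow,\sigma}\cup p^{\uparrow,v}|+1\geq a.
\end{equation}
Taking $v=\sigma$ gives $\ddd(\sigma,\sigma')=(\mu_p+\mu_q)\phi_a$.

\begin{lemma}\label{lem:regular}
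Let $\dd$ be as in Proposition~\ref{prop:condorcet}. Let $\sigma'$ be obtained from $\sigma$ by swapping an adjacent pair, and let $v$ agree with $\sigma$ on that pair. Then
\begin{enumerate}
\item[(a)] $\dd(v,\sigma')>\dd(v,\sigma)$;
\item[(b)] $\dd(v,\sigma')>\dd(\sigma,\sigma')$ unless $v=\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\dd_g$, both claims follow from $\dd_g(v,\sigma')=\dd_g(v,\sigma)+\dd_g(\sigma,\sigma')$. For $\ddd$, use the notation of \eqref{eq:swap}. The hypothesis on $\kappa$ gives
\begin{equation}\label{eq:reg}
2\mu_p\phi_b>(\mu_p-\mu_n)\phi_a,
\end{equation}
which proves (a). Next,
\[
\ddd(v,\sigma')-\ddd(\sigma,\sigma')=\ddd(v,\sigma)-2\mu_p(\phi_a-\phi_b).
\]
This proves (b) if $b=a$. If $b>a$, the candidate $r$ that $v$ ranks highest outside $p^{\uparrow,\sigma}$ is not $p$. Thus $|r^{\uparrow,v}|\leq a-1$ and $|r^{\uparrow,\sigma}|\geq a$. By \eqref{eq:lower}, the candidates $p$ and $r$ contribute at least $(\mu_p+\mu_n)\phi_a$ to $\ddd(v,\sigma)$. By \eqref{eq:reg}, this exceeds $2\mu_p(\phi_a-\phi_b)$.
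\end{proof}

The next lemma is the source of factorial decay.

\begin{lemma}\label{lem:growth}
Let $m\geq5$, and let $f$ be strategy-proof for $\ddd$ and satisfy the Condorcet principle. Then, for all $k\leq n-2$,
\[
\kappa(\mu_k+\mu_{k+1})\geq\sum_{j\geq k+2}(\mu_{k+1}+\mu_j).
\]
\end{lemma}
\begin{proof}
Write $z=k$, $y=k+1$, and $(w_1,\dots,w_s)=(k+2,\dots,n)$. All rankings below end with $1,\dots,k-1$, which we omit. Put $E=(w_2,\dots,w_s)$ and
\[
B_j=(z,w_1,\dots,w_j,y,w_{j+1},\dots,w_s),\qquad0\leq j\leq s.
\]
Split the voters into blocs of sizes $h,h,1$, so that any two blocs form a majority. In the profile $V_j$, a first bloc of size $h$ reports $B_j$. The reports of the other two do not depend on $j$. One contains $(y,z,w_1)$ and the other $(w_1,y,z)$. One of them puts $E$ before this triple, and the other puts $E$ after it.

Then $T(V_j)$ is $B_j$ with the pair $\{z,y\}$ reversed. By the Condorcet principle, $f(V_j)$ begins with $z,y,w_1,\dots,w_j$ in some order. Among these candidates, $y$ beats only $z$, and $z$ loses only to $y$. Hence either $f(V_j)=B_j$, or $y$ is immediately above $z$ in $f(V_j)$. Call $j$ \emph{losing} in the second case. The index $0$ is losing.

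\emph{Propagation.} Suppose that $j-1$ is losing. Applying \eqref{eq:lower} to $z$ and $y$ gives
\begin{equation}\label{eq:prop}
\ddd(B_{j-1},f(V_{j-1}))\geq\mu_z\phi_1+\mu_y\phi_j\geq(\mu_{w_j}+\mu_y)\phi_{j+1}=\ddd(B_{j-1},B_j).
\end{equation}
If either inequality is strict, Lemma~\ref{lem:bloc} gives $f(V_j)\neq B_j$, so $j$ is losing. For $j\geq2$ the first inequality is strict. Indeed, $w_1$ lies between $z$ and $y$ in $B_{j-1}$ but not in $f(V_{j-1})$, so it also contributes to the distance. For $j=1$ the second is strict unless $\mu_z=\mu_y=\mu_{w_1}$ and $\kappa=1$.

In that exceptional case we choose $V_1$ with more care. Let the three blocs report the three cyclic rotations of $(k,k+1,k+2)$, each followed by $E$. By the Condorcet principle, one of these reports is selected. Take as first bloc a bloc of size $h$ whose report is not selected. Rename the three equally weighted candidates so that its report is $B_1$. Now let the bloc whose report was selected move $E$ to the front. The result is a profile $V_1$ with the same majority tournament, so the same three outcomes are possible. Since $\kappa=1$, the previous outcome is strictly the closest of them to the new report. By Lemma~\ref{lem:bloc} it is still selected, so $1$ is losing.

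\emph{Conclusion.} We have shown that $s$ is losing. Let $v$ be $f(V_s)$ with the adjacent candidates $y,z$ swapped. Replace by $v$ the report of one voter in the second bloc of size $h\geq2$. The majority tournament becomes $B_s$, which is therefore the outcome. This voter could obtain $f(V_s)$, so
\[
\ddd(v,B_s)\leq\ddd(v,f(V_s))\leq(\mu_z+\mu_y)\phi_1.
\]
Every $w_j$ lies between $z$ and $y$ in $B_s$, and none does in $v$. Thus $\ddd(v,B_s)\geq\phi_{n-1}\sum_j(\mu_y+\mu_{w_j})$.
\end{proof}

\subsection{Proofs in \S\ref{sec:binary}}

\begin{proof}[Proof of Proposition~\ref{prop:condorcet}]
Suppose that $f(V)=\sigma$ and that a set $S$ of $h+1$ voters opposes an adjacent pair of $\sigma$. Let $\sigma'$ swap this pair. By Lemma~\ref{lem:bloc}, we may assume that the other $h$ voters report $\sigma$. Switch the members of $S$ to $\sigma'$ one at a time.

Let $o$ be the outcome after one or more switches. The voters reporting $\sigma'$ could obtain $\sigma$ by joining those reporting $\sigma$, and conversely. By Lemma~\ref{lem:bloc}, both $\dd(o,\sigma)$ and $\dd(o,\sigma')$ are at most $\dd(\sigma,\sigma')$. By Lemma~\ref{lem:regular}(b), $o\in\{\sigma,\sigma'\}$.

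Each member of $S$ strictly prefers $\sigma'$ to $\sigma$, by Lemma~\ref{lem:regular}(a). So no switch changes the outcome from $\sigma$ to $\sigma'$. In the end $h+1$ voters report $\sigma'$ and the outcome is $\sigma$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\dd$ and $f$ be as in Proposition~\ref{prop:condorcet}. Suppose that the outcome is $\sigma$ and that all voters outside a set $S$ of size $h+1$ report $\sigma$. Let $\sigma'$ swap an adjacent pair $e$ of $\sigma$ that some member of $S$ opposes. If the voters outside $S$ switch to $\sigma'$, the new outcome $o$ agrees with $\sigma'$ on $e$, and $\dd(\sigma',o)\leq\dd(\sigma',\sigma)$.
\end{lemma}
\begin{proof}
The inequality is Lemma~\ref{lem:bloc}. A majority now opposes $\sigma$ on $e$, so $o\neq\sigma$ by Proposition~\ref{prop:condorcet}. By Lemma~\ref{lem:regular}(b), $o$ cannot agree with $\sigma$ on $e$.
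\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priority}]
Let $V$ contain every ranking, put $\rho=R_g(V)$, and suppose that $f(V)\neq\rho$. Let $e=\{x,y\}$ be the heaviest pair on which they differ, with $x>_\rho y$. Both orders of $e$ are compatible with the earlier decisions of $R_g$, so a majority prefers $x$ to $y$.

Choose a set $S$ of $h+1$ voters from this majority, including two with reports of the form $(x,y,u_1,\dots,u_{n-2})$ and $(u_{n-2},\dots,u_1,x,y)$. These two disagree on every pair except $e$. Keep the reports of $S$ fixed.

Let $O$ consist of the rankings $\sigma$ such that $e$ is the heaviest pair in $I(\sigma,\rho)$, and the outcome is $\sigma$ when all voters outside $S$ report it. By Lemma~\ref{lem:bloc}, $f(V)\in O$. Number the pairs $e_1,e_2,\dots$ by decreasing weight, and choose $\sigma\in O$ minimizing $\sum_{e_i\in I(\sigma,\rho)}2^{-i}$.

Some pair $e'\in I(\sigma,\rho)$ is adjacent in $\sigma$. By Proposition~\ref{prop:condorcet}, $e'\neq e$. So $e'$ is lighter than $e$, and a member of $S$ opposes $\sigma$ on it. Lemma~\ref{lem:step} gives an outcome $o$ that agrees with $\rho$ on $e'$, and otherwise differs from $\sigma$ only on pairs lighter than $e'$. By Lemma~\ref{lem:bloc}, $o\in O$. Its sum is smaller, a contradiction.

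For the last claim, adding one copy of every ranking to a profile preserves its majority tournament and the parity of its size. This turns a manipulation of $R_g$ into a manipulation of $f$. The converse holds because $R_g$ is majoritarian.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quick}]
Anonymity is clear. Two candidates are separated either by a direct majority comparison or by a third candidate, the pivot, which ends up between them. Hence adjacent candidates are ordered as the majority wishes. If a pivot $z$ places $y$ above $x$, then one majority prefers $y$ to $z$ and another prefers $z$ to $x$. A voter in both prefers $y$ to $x$. This proves the Pareto property.
\end{proof}

A \emph{segment} of a ranking is a set of consecutively ranked candidates. It is a \emph{$(z,y)$-segment} if its ends are $z$ and $y\neq z$, in either order, and $z$ is its smallest label. We use the following property of a distance.

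\begin{itemize}
\item[(P)] Let $J$ be a $(z,y)$-segment of $\sigma$, let $w\neq z$ be the neighbor of $y$ in $J$, and let $\sigma'$ swap $w$ and $y$. Suppose that $o$ agrees with $\sigma'$ on $\{w,y\}$ and that $\dd(\sigma',o)\leq\dd(\sigma',\sigma)$. Then $o$ agrees with $\sigma$ on $\{z,y\}$, and each $u\notin J$ that lies between $z$ and $y$ in $o$ has label $u>w$.
\end{itemize}

\begin{lemma}\label{lem:unique}
Let $\dd$ be as in Proposition~\ref{prop:condorcet} and satisfy \textnormal{(P)}. Every majoritarian rule that is strategy-proof for $\dd$ equals QuickSort.
\end{lemma}
\begin{proof}
Call a $(z,y)$-segment of $f(V)$ \emph{bad} if $f(V)$ and $T(V)$ disagree on $\{z,y\}$. If there is no bad segment, then in every segment of $f(V)$ the smallest label splits the others as the majority does. This gives $f(V)=Q(T(V))$.

Otherwise, choose a profile and a bad $(z,y)$-segment $J$ of its outcome $\sigma$ that minimize $\sum_{u\in J}2^{-u}$. Let $S$ consist of $h+1$ voters opposing $\sigma$ on $\{z,y\}$. We may assume that all others report $\sigma$. By Proposition~\ref{prop:condorcet}, $|J|\geq3$. Let $w$ be the neighbor of $y$ in $J$.

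By minimality, the $(z,w)$-segment $J\setminus\{y\}$ is not bad. So some member of $S$ agrees with $\sigma$ on $\{z,w\}$. By transitivity she opposes $\sigma$ on $\{w,y\}$. Apply Lemma~\ref{lem:step} to this pair.

By (P), the new outcome has a bad $(z,y)$-segment contained in $(J\setminus\{w\})\cup\{u:u>w\}$. Since $\sum_{u=w+1}^n2^{-u}<2^{-w}$, this contradicts minimality.
\end{proof}

\begin{lemma}\label{lem:suff}
If positive pair weights $g$ satisfy \eqref{eq:star}, then QuickSort is strategy-proof for $\dd_g$.
\end{lemma}
\begin{proof}
We prove the following claim for every tournament $T$ and every pair $e=\{z,y\}$ with $z<y$. Either $Q(T)=Q(T^e)$, or each ranking agrees with its own tournament on $e$, and the other pairs on which they differ weigh at most $g(e)$ in total. Lemma~\ref{lem:edge} then applies.

We use downward induction on $z$. By symmetry, assume that $z$ beats $y$ in $T$. The two executions coincide until $z$ is the pivot of some set $D$. If $y\notin D$, the pair $e$ is never examined. Otherwise they differ only inside $D$, where they produce
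\[
\big(Q_T(A),\,z,\,Q_T(B\cup\{y\})\big)\qquad\text{and}\qquad\big(Q_T(A\cup\{y\}),\,z,\,Q_T(B)\big)
\]
for a partition $A\cup B$ of $D\setminus\{z,y\}$.

In the execution on $B\cup\{y\}$, let $B_1$ consist of the candidates sent below $y$ at the step where $y$ is the pivot. Reverse the pairs $\{y,w\}$, $w\in B_1$, one at a time. Afterwards $y$ splits nothing, so the order induced on $B$ is $Q_T(B)$. Since $z<y<w$, the induction hypothesis applies to each reversal. Hence the pairs inside $B$ on which our two rankings differ weigh at most $\sum_{w\in B_1}g(w,y)$.

Likewise, let $A_1$ consist of the candidates sent above the pivot $y$ in the execution on $A\cup\{y\}$. The differing pairs inside $A$ weigh at most $\sum_{w\in A_1}g(w,y)$.

Apart from $e$, every remaining differing pair has the form $\{w,y\}$ with $w\in A\cup B$. Here $w\notin A_1\cup B_1$, because $A_1$ is above $y$ and $B_1$ is below $y$ in both rankings. The total is therefore at most $\sum_{w\in A\cup B}g(w,y)\leq g(z,y)$.
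\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
We first check (P). The rankings $o$ and $\sigma'$ differ only on pairs of weight at most $g(w,y)$. Since $g(z,y)>g(w,y)$, they agree on $\{z,y\}$. A candidate $u\notin J$ that enters between $z$ and $y$ has changed its order with $y$ or with $z$. As $g(u,y)<g(u,z)$, in both cases $g(u,y)\leq g(w,y)$, so $u>w$.

By Lemma~\ref{lem:unique}, QuickSort is the only possible rule. By Lemma~\ref{lem:suff}, it is strategy-proof under \eqref{eq:star}.

Conversely, suppose that it is strategy-proof, and fix $z<y$. Let $W$ list the candidates $w>z$ other than $y$. Let blocs of sizes $h,h,1$ report
\[
v=(z,y,W),\qquad v'=(y,W,z),\qquad v''=(W,z,y),
\]
each preceded by $1,\dots,z-1$. QuickSort returns $v''$. The first bloc can obtain $v'$ by reporting it. Lemma~\ref{lem:bloc} gives
\[
0\leq\dd_g(v,v')-\dd_g(v,v'')=g(z,y)-\sum_{w\in W}g(w,y).\qedhere
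\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Proposition~\ref{prop:condorcet} and Lemma~\ref{lem:growth}, with $\kappa=1$, show that (i) implies (iii). For $g(x,y)=\mu_x+\mu_y$, condition \eqref{eq:star} reads
\[
\mu_z\geq(n-z-3)\mu_y+\sum_{w>z}\mu_w\qquad(z<y).
\]
It is automatic for $z\geq n-2$. For $z\leq n-3$, its strongest instance is $y=z+1$. Thus (iii) implies (ii), by Lemma~\ref{lem:suff}. Proposition~\ref{prop:quick} shows that (ii) implies (i). Distinct weights make $g$ ordered, so uniqueness follows from Theorem~\ref{thm:ordered}.
\end{proof}

\subsection{Proofs in \S\ref{sec:menus}}

\begin{proof}[Proof of Theorem~\ref{thm:menus}(i)]
\emph{Strategy-proofness.} Let $v$ agree with $T$ on $e=\{z,y\}$, where $z<y$. Suppose that $Q(T)\neq Q(T^e)$. These rankings differ only inside the set $D\subseteq\{z,\dots,n\}$ of which $z$ is the pivot.

The set of candidates above $z$ changes only by $y$, in the direction that $v$ opposes. By \eqref{eq:incr}, the contribution of $z$ to the distance from $v$ rises by at least $\mu_z(2\phi_{n-1}-\phi_1)$. For every other $x\in D$, the set above $x$ changes by at most $n-z$ elements. Each changes $\delta$ by at most $\phi_1$. By \eqref{eq:suff}, consecutive candidate weights have ratio at least $3$. The total fall is therefore at most
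\[
(n-z)\phi_1\sum_{x>z}\mu_x\leq\tfrac32(n-z)\phi_1\mu_{z+1}\leq3(n-z)\phi_{n-1}\mu_{z+1}\leq\mu_z(2\phi_{n-1}-\phi_1).
\]
Lemma~\ref{lem:edge} applies.

\emph{Uniqueness.} By Lemma~\ref{lem:unique}, it suffices to check (P). Let $w,y$ occupy positions $a,a+1$ in some order. Since $z\leq n-2$, we have $\mu_z\geq6\mu_{z+1}$, and
\[
\ddd(\sigma',o)\leq(\mu_w+\mu_y)\phi_a<4\mu_{z+1}\phi_{n-1}<\mu_z\phi_{n-1}.
\]
By \eqref{eq:lower}, no candidate changes its order with $z$.

Now let $u\notin J$ lie between $z$ and $y$ in $o$. Relative to $\sigma'$, it has crossed both $w$ and $y$. If $u<w$, it contributes at least $2\mu_u\phi_{n-1}>\mu_w\phi_a$ to $\ddd(\sigma',o)$. Moreover, $y$ contributes at least $\mu_y\phi_a$. Indeed, if the set above $y$ changes only by $u$, its two sizes are $a-1$ and $a$, and $\delta=\phi_a$. If it changes by more, then $\delta\geq2\phi_{n-1}>\phi_a$. The total exceeds $(\mu_w+\mu_y)\phi_a$, a contradiction.
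\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menus}(ii)]
Let $h$ voters report $\sigma=(1,n,2,\dots,n-1)$, and let $h$ report $\sigma'$, which swaps $1$ and $n$. Let the last voter have a ranking that ends with $1,n$. The outcome is $\sigma$, and she could obtain $\sigma'$. By \eqref{eq:swap}, $(\mu_n-\mu_1)\phi_1+2\mu_1\phi_{n-1}\geq0$. This is the inequality $\kappa(1-\mu_n/\mu_1)\leq2$.

Next, let blocs of sizes $h,h,1$ report the three cyclic rotations of $(1,2,3)$, each followed by $4,\dots,n$. One of these reports, say $(x,y,z,4,\dots,n)$, is selected. Let its bloc report $v=(x,4,\dots,n,z,y)$ instead. The majority tournament becomes the ranking $(z,x,y,4,\dots,n)$. By Lemma~\ref{lem:bloc}, it is at least as close to $v$ as the previous outcome. Comparing both with $(x,z,y,4,\dots,n)$ through \eqref{eq:swap}, we obtain
\begin{equation}\label{eq:triple}
(\mu_x+\mu_z)\phi_1\leq(\mu_y-\mu_z)\phi_2+2\mu_z\phi_{n-1}.
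\end{equation}

Suppose that $\kappa\geq4$. The first step gives $\mu_1\leq2\mu_n$. The right side of \eqref{eq:triple} is then at most $(\mu_n+\mu_z/2)\phi_1$, which is less than the left side. Hence $\kappa<4$.

Finally, Lemma~\ref{lem:growth} gives $4(\mu_k+\mu_{k+1})\geq(n-k-1)\mu_{k+1}$ for $k\leq n-2$. The case $k=n-1$ is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neutral}]
Such a rule satisfies the Condorcet principle, by Proposition~\ref{prop:condorcet}. With constant $\mu$, inequality \eqref{eq:triple} forces $\kappa=1$. Condition (iii) of Theorem~\ref{thm:exact} then holds exactly when $n=3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:median}]
Suppose first that $\kappa>1$. Let $\sigma$ begin with $n,1$, let $\sigma'$ swap these two, and let $v$ end with $n,1$. By \eqref{eq:swap},
\[
0<L:=\ddd(v,\sigma')-\ddd(v,\sigma)<\ddd(\sigma,\sigma').
\]
Choose an integer $r$ with $(r+1)L<r\,\ddd(\sigma,\sigma')$. Take $r+1$ voters with ranking $v$, $t$ with $\sigma$, and $t+r$ with $\sigma'$.

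Every $o\notin\{\sigma,\sigma'\}$ opposes both rankings on some pair. Since $\beta_2>0$, this gives $\ddd(o,\sigma)+\ddd(o,\sigma')>\ddd(\sigma,\sigma')$. For large $t$, the unique median is therefore $\sigma'$. The first $r+1$ voters obtain $\sigma$ by reporting it, contrary to Lemma~\ref{lem:bloc}.

Suppose next that $\kappa=1$ and $\mu_1>\mu_n$. Rank all candidates except $1,2,n$ last, in a common order. Let $h$ voters report $(1,n,2)$. Split the other $h+1$ as evenly as possible between $(2,1,n)$ and $(n,2,1)$. In the resulting cycle, the pair $\{1,2\}$ has margin $1$ and the other two have margin at least $h-1$. For large $h$, the unique median is $(1,n,2)$.

If the first $h$ voters have true ranking $(1,2,n)$ and report it, the unique median is $(2,1,n)$. Since $\mu_1+\mu_2>\mu_n+\mu_2$, they gain by reporting $(1,n,2)$, again contrary to Lemma~\ref{lem:bloc}.

The remaining case, with $\mu$ constant and $n\geq4$, follows from Corollary~\ref{cor:neutral}.
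\end{proof}

\subsection{Proofs in \S\ref{sec:random}}

Suppose that majority-consistent randomized rules that are strategy-proof for $\dd_g$ exist for all odd $m$. Averaging over permutations of the voters, we may take them to be anonymous. We first remove their dependence on anything but the majority tournament.

\begin{lemma}\label{lem:tournament}
One can assign a lottery $q(T)$ to each tournament so that $q(T)=T$ for transitive $T$, and
\begin{equation}\label{eq:ic}
\E\,\dd_g(v,q(T))\leq\E\,\dd_g(v,q(T^e))
\end{equation}
whenever the pair $e$ is adjacent in $v$ and ordered as in $T$.
\end{lemma}
\begin{proof}
Describe a profile by its vector of counts in $\mathbb{Z}^{\LL_n}$, and let $\chi_v$ be the unit vector of $v$. The number of voters and the majority margins are linear in this vector. Let $\Lambda$ be the lattice on which they all vanish.

Write $v^e$ for $v$ with the adjacent pair $e$ swapped. Adding $\chi_{v^e}-\chi_v$ changes the margin of $e$ by $2$ and leaves the other margins unchanged. So for each $T$ there is an integer vector $c_T$, possibly with negative entries, whose total is $1$ and whose margins are $\pm1$ with the signs of $T$.

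Fix a basis of $\Lambda$. Let $\xi\in\Lambda$ have independent coefficients in this basis, uniform on $\{-t,\dots,t\}$. Choose $H=H(t)$ so large that every $c_T+\xi+H\mathbf{1}$ has positive entries. This is a random profile of $Hn!+1$ voters with tournament $T$. Let $q_t(T)$ be the law of its outcome.

A voter with ranking $v$ does not gain by reporting $v^e$. The profile she would create differs from $c_{T^e}+\xi+H\mathbf{1}$ by an element of $\Lambda$ that does not depend on $t$. Translating $\xi$ by this element changes its law by $o(1)$ in total variation as $t\to\infty$. So $q_t$ satisfies \eqref{eq:ic} up to $o(1)$. Take a subsequential limit.
\end{proof}

Let $\mathcal{N}$ be the set of $N$ candidates in the theorem. Rescale $g$ so that its values inside $\mathcal{N}$ lie in $[1,2]$. Let $q_{xy}(T)$ be the probability that $q(T)$ puts $x$ above $y$. For disjoint $K,W\subseteq\mathcal{N}$, set
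\[
G_T(K,W):=\sum_{x\in K,\,y\in W}g(x,y)\,q_{xy}(T).
\]

\begin{lemma}\label{lem:iia}
There is $\eta=o(N^2)$, depending only on $N$, with the following property. If each pair on which $T$ and $T'$ differ lies inside $K$, inside $W$, or inside $\mathcal{N}\setminus(K\cup W)$, then $|G_T(K,W)-G_{T'}(K,W)|\leq\eta$.
\end{lemma}
\begin{proof}
First reverse a single such pair $e=\{x,y\}$, where $x$ beats $y$ in $T$. Put $Z=[n]\setminus(K\cup W)$. Let $v$ list the three sets in the order $K,W,Z$, with $x$ immediately above $y$. Let $v'$ list them in the order $Z,K,W$, each reversed internally, except that $x$ stays immediately above $y$.

These rankings agree exactly on $e$ and on the pairs between $K$ and $W$. Add \eqref{eq:ic} for $v$ and $v'$, and then do the same with $K$ and $W$ exchanged. This gives
\begin{equation}\label{eq:side}
|G_T(K,W)-G_{T^e}(K,W)|\leq2\big(q_{xy}(T)-q_{xy}(T^e)\big).
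\end{equation}

Now let $\mathcal{E}$ be the set of pairs on which $T$ and $T'$ differ. Let $(\zeta_e)_{e\in\mathcal{E}}$ be independent Bernoulli variables of mean $\theta$. Obtain $T_\theta$ from $T$ by reversing the pairs with $\zeta_e=1$. Let $p_e(\zeta)$ be the probability that $q(T_\theta)$ agrees with $T'$ on $e$. By \eqref{eq:side},
\[
\Big|\frac{d}{d\theta}\E\,G_{T_\theta}(K,W)\Big|
\leq2\sum_{e\in\mathcal{E}}\big(\E[p_e\mid\zeta_e=1]-\E[p_e\mid\zeta_e=0]\big)
=\frac{2}{\theta(1-\theta)}\,\E\sum_{e\in\mathcal{E}}(\zeta_e-\theta)p_e(\zeta).
\]
The middle expression is at most $N^2$. The last sum is at most the maximum, over the $N!$ rankings $\sigma$ of $\mathcal{N}$, of
\[
\sum_{e\in\mathcal{E}}(\zeta_e-\theta)\,\mathbf{1}[\sigma\text{ agrees with }T'\text{ on }e].
\]

We use the maximal form of Hoeffding's inequality \cite[\S\S2.5--2.6]{BLM}. Suppose that each of $M$ random variables is a sum of at most $L$ independent centered terms, each with range of length at most one. Then their maximum has expectation at most $\sqrt{L\ln M/2}$. Taking $L=\binom N2$ and $M=N!$, and integrating in $\theta$, we may set
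\[
\eta=\int_0^1\min\Big\{N^2,\frac{\sqrt{N^3\ln N}}{\theta(1-\theta)}\Big\}\,d\theta.
\]
This is $o(N^2)$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
Let $N=9s$, and split $\mathcal{N}$ into nine blocks of size $s$. Fix a ranking with $\mathcal{N}$ on top. In the tournaments below, every pair that is not specified follows this ranking.

For distinct blocks $X,W,Y$, define $C(X,W,Y)$ by letting $X$ beat $W$, $W$ beat $Y$, and $Y$ beat $X$, while all three beat the other blocks. Rotating the triple does not change this tournament. Every ranking reverses an edge of each cyclic triangle. Summing over the $s^3$ triangles gives, for $C=C(X,W,Y)$,
\[
G_C(W,X)+G_C(Y,W)+G_C(X,Y)\geq s^2.
\]
By averaging over ordered triples, there are blocks $X,W$ such that, with $Y_1,\dots,Y_7$ the other blocks,
\begin{equation}\label{eq:seven}
\sum_{i=1}^7G_{C(X,W,Y_i)}(W,X)\geq\tfrac73s^2.
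\end{equation}

For $A\subseteq[7]$, let $T_A$ order the blocks as $X,W,Y_1,\dots,Y_7$, except that $Y_i$ beats $X$ for $i\in A$. Put $a(A)=G_{T_A}(W,X)$ and $b_i(A)=G_{T_A}(W,Y_i)$. Since $T_\emptyset$ is transitive, $a(\emptyset)=0$. Lemma~\ref{lem:iia} gives three estimates.
\begin{itemize}
\item Adding $i$ to $A$ changes $a(A)+b_i(A)=G_{T_A}(W,X\cup Y_i)$ by at most $\eta$.
\item Changing any indices other than $i$ changes $b_i(A)$ by at most $\eta$.
\item $|a(\{i\})-G_{C(X,W,Y_i)}(W,X)|\leq\eta$, since these tournaments differ only among the $Y_j$.
\end{itemize}
Consequently,
\begin{align*}
a([i])-a([i-1])&\geq b_i([i-1])-b_i([i])-\eta\\
&\geq b_i(\emptyset)-b_i(\{i\})-3\eta\\
&\geq a(\{i\})-4\eta\ \geq\ G_{C(X,W,Y_i)}(W,X)-5\eta.
\end{align*}
Summing over $i$ and using \eqref{eq:seven}, we get $a([7])\geq\frac73s^2-35\eta$. On the other hand, $a([7])\leq2s^2$. Since $\eta=o(s^2)$, this is a contradiction once $s$ exceeds an absolute constant.
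\end{proof}

\end{document}
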